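# Nested Exchange Algorithm for Sample-Optimal Space-Bounded PAC Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A space-bounded learner reads random labeled examples once and may keep only a few of them. To reach error $\varepsilon$, the known general methods either keep at least of order $\log(1/\varepsilon)$ examples or read far more than $1/\varepsilon$. We show that halfspaces require neither. For halfspaces of VC dimension $d$, we construct a deterministic one-pass learner that stores $O(d^2\log^5 d)$ examples, whatever the sample size and the margin. Its expected error after $n$ examples is $O(d/n)$, which is optimal even with unlimited memory. The learner adapts the exchange rule of semi-infinite optimization, which adds violated constraints and deletes those with zero multipliers. We apply this rule recursively and prove that the recursion has depth at most $d$. For an arbitrary class of VC dimension $d$ and dual VC dimension $d^*$, we obtain the same optimal error with $O(dd^*(\log\log n)^7)$ stored examples. In its dependence on the accuracy, this memory is exponentially smaller than that of boosting by filtering.

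## 1 Introduction

The sample complexity of realizable PAC learning is known up to a constant factor. For a class of VC dimension $d$, error $\varepsilon$ and confidence $1-\delta$, it is $\Theta((d+\log(1/\delta))/\varepsilon)$ (Ehrenfeucht et al., 1989; Hanneke, 2016). For halfspaces, the support vector machine (SVM) attains this bound (Bousquet et al., 2020). However, these optimal learners operate on the entire sample, so their storage grows linearly in $1/\varepsilon$.

When examples arrive in a stream, it is natural to retain only a small working set. Haussler (1988) and Floyd (1989) initiated the study of *space-bounded* learners, for which the number of stored examples does not depend on the accuracy. Halfspaces are a natural test of this model, since an SVM solution is determined by at most $d$ examples.

The difficulty is to find those examples without keeping the others. An example that is inactive now may become essential after the next update. Once it is discarded, the learner may have to wait about $1/\varepsilon$ steps for a replacement. Without a margin assumption, the perceptron argument does not limit how often this happens.

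Two general approaches are available. Ameur et al. (1996) achieve memory independent of $\varepsilon$ by trial and error, but a compression parameter of the class appears in the exponent of their sample size. Boosting by filtering (Schapire, 1990; Freund, 1995) reads $\varepsilon^{-1}\operatorname{polylog}(1/\varepsilon)$ examples, but keeps at least of order $\log(1/\varepsilon)$ hypotheses. Boosting the first method lowers its exponent toward one, at the price of memory that diverges in the limit. This leaves a basic question open: *can halfspaces be learned with the optimal number of examples while storing a number of examples independent of the accuracy?*

We answer this question affirmatively. Our starting point is the exchange rule that Zhang et al. (2025) use for reinforcement learning with infinitely many constraints: detect a violated constraint, add it, solve the finite problem, and delete the constraints with zero multipliers. We regard each possible example as a constraint, and we carry out the solving step by another exchange loop that sees only part of the stream. Our contributions are the following.

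- **Halfspaces.** A deterministic one-pass learner with $O(d^2\log^5 d)$ stored examples has expected error $O(d/n)$ and runs in polynomial time (Theorem 6 and Corollary 8). With a validation step, it is an $(\varepsilon,\delta)$-learner with the same storage and expected sample size $O((d+\log(1/\delta))/\varepsilon)$.

- **All VC classes.** Every class of VC dimension $d$ has a one-pass learner with expected error $O(d/n)$ that stores $O(d\min\{d^*,\log^2 n\}(\log\log n)^7)$ examples (Theorem 10). Here we do not reach memory independent of $n$. For a fixed class, however, the bound improves on boosting in both memory and sample size.

Section 2 reviews earlier work. Section 3 presents the model, the algorithms and their analysis. Section 4 applies them to halfspaces and to general classes, and Section 5 concludes.

## 2 Related Work

Like Floyd (1989) and Ameur et al. (1996), we measure memory in stored examples. Like the latter, we allow a counter of the examples read. Hopkins et al. (2021) study such a model for active learning with additional queries, and treat halfspaces in the plane. Lower bounds such as that of Raz (2016) count bits and concern a different resource.

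Sample compression controls the size of the final description. Moran and Yehudayoff (2016) give schemes of bounded size for all VC classes, and Cai et al. (2026) give schemes of near-quadratic size. A compression map may inspect the whole sample, so these results do not by themselves give a sample-efficient streaming learner.

Low-dimensional linear programs can be solved in small space by making several passes over a fixed input (Chan and Chen, 2007; Assadi et al., 2019). In our model an example cannot be read twice. Retraining on the support vectors together with new data was proposed as a heuristic by Syed et al. (1999), and Gärtner et al. (2001) analyze a process of this kind in two variables. We use a different, recursive rule.

The exchange framework of Zhang et al. (2025), which builds on Zhang et al. (2010), supplies our update cycle. Its iteration bound depends on the curvature of a Lagrangian and on a violation tolerance. For an SVM, such an argument yields a bound in terms of the margin, which may be zero here. We replace it with a count: each open level of our recursion requires a different support constraint. This count is related to the observation of Clarkson (1995) that a nonempty set of violators meets an optimal basis. Our assumptions on the solver are those of violator spaces (Gärtner et al., 2008).

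Several other ingredients are borrowed. Simon (2015) and Hanneke (2016) control the joint error of hypotheses through consistency with examples from an error region. Lemma 4 uses the binomial potential of Freund (1995). Lemma 9 combines an error-squaring filter in the manner of Schapire (1990) with the sparsification of votes of Moran and Yehudayoff (2016).

## 3 Space-Bounded Learning Model and Nested Exchange Method

A learning problem is a tuple $\langle Z,\mathcal H,V,A,D\rangle$. Here $Z=X\times\{-1,1\}$ is the set of examples and $D$ is an unknown distribution on $Z$. Each $h\in\mathcal H$ defines a classifier and a *violation set* $V(h)\subseteq Z$, which contains every example that $h$ misclassifies. A finite set $S\subseteq Z$ is *realizable* if $S\cap V(h)=\emptyset$ for some $h$. The *solver* $A$ assigns such a hypothesis $A(S)$ to every realizable $S$. We make the usual measurability assumptions throughout.

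An *$s$-space learner* reads independent examples $z_1,\dots,z_n\sim D$ in order. It has $s$ registers, each blank or holding one example already read. After reading $z_t$, it may refill each register with a blank, with $z_t$, or with the content of any register. This decision may depend on $n$, $t$, $z_t$, the registers and, for a randomized learner, fresh coins. The output is a function of the final registers. In particular, the learner cannot pack information into real numbers of its own making.

We store a hypothesis $A(S)$ by storing $S$. For a list $\pi$ of hypotheses, let $\pi(z)$ be the fraction of its entries that $z$ violates, and put

$$
\mathrm{Bad}_\theta(\pi)=\{z:\pi(z)>\theta\},\qquad 
\mathrm{err}_\theta(\pi)=D(\mathrm{Bad}_\theta(\pi)).
$$

For $\theta<1/2$, the majority vote of $\pi$ has classification error at most $\mathrm{err}_\theta(\pi)$.

As an illustration, take $X=\mathbb R^{d-1}$ and write $\tilde x=(x,1)$. The hard-margin SVM corresponds to

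$$
V(w)=\{(x,y):y\langle w,\tilde x\rangle<1\},\qquad
A(S)=\arg\min\{\|w\|^2:S\cap V(w)=\emptyset\}. \tag{1}
$$

The distribution imposes one constraint for each example it can produce, so learning resembles a semi-infinite program whose constraints are seen only through sampling.

### 3.1 Algorithm Description

Let $d\ge2$ bound the VC dimension of $\{V(h):h\in\mathcal H\}$. For $0<\beta\le1/4$, put

$$
m(\beta)=\lceil c_0(d/\beta)\ln(1/\beta)\rceil .
$$

By the $\varepsilon$-net theorem (Blumer et al., 1989), the universal constant $c_0\ge2$ can be chosen so that the following holds.

> **(N)** For every distribution $Q$, with probability at least $1-\beta/4$, a sample of $m(\beta)$ independent points from $Q$ meets every $V(h)$ with $Q(V(h))>\beta/2$.

**Violation detection.** Given a region $E\subseteq Z$, the procedure $\mathrm{Detect}(E,\beta,\tau)$ reads $\lceil2m(\beta)/\tau\rceil$ examples. It returns the first $m(\beta)$ that lie in $E$, or all that do if there are fewer. If $\tau\ge1$, it reads nothing and returns $\emptyset$. In both cases it reads at most $3m(\beta)/\tau$ examples.

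**Nested exchange.** Let $\mathrm{basis}(S)$ be a fixed subset $B\subseteq S$ with $|B|\le d$ and $A(B)=A(S)$. For the SVM, it is obtained by deleting constraints with zero multipliers. Algorithm 1 receives a finite set $F$ that must be satisfied, a region $R$ on which violations are counted, and an accuracy level $k$.

> **Algorithm 1.** $\mathrm{Exchange}(F,R,k)$
>
> 1. Set $B\leftarrow\mathrm{basis}(F)$.
> 2. For $\ell=1,\dots,k$:
>    - Set $h\leftarrow A(B)$ and $G\leftarrow\mathrm{Detect}(R\cap V(h),\,1/4,\,2^{-\ell-2})$.
>    - If $G\ne\emptyset$, set $B\leftarrow\mathrm{Exchange}(F\cup B\cup G,\ R\setminus V(h),\ \ell+2)$.
>    - Delete $G$.
> 3. Return $B$.

The outermost call has $R=Z$. Each iteration divides the work in two. The set $G$ controls the new hypothesis where $h$ was violated, and the recursive call controls it where $h$ was satisfied. Regions need no storage, because membership can be tested from the bases held by the callers. Termination is not evident, since the accuracy level may increase in a recursive call.

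**Amplification.** Algorithm 1 will have the right dependence on the accuracy but an exponential factor in $d$. A second loop removes that factor. Define a *$(\theta,\eta)$-routine* to be a procedure with the following behavior. It receives a finite set $F$ of examples held by its caller and reads a fixed number of fresh examples. It returns a list $\pi$ of fixed length such that no element of $F$ violates any entry, and $\mathbb E\,\mathrm{err}_\theta(\pi)\le\eta$.

For a large number $C$, set

$$
K=\lceil\log_2C\rceil,\qquad g=\lceil\log_2K\rceil,\qquad T=gK. \tag{2}
$$

> **Algorithm 2.** $\mathrm{Amplify}(F)$, with target $\varepsilon$ and a $(\theta,TC\varepsilon)$-routine $P$
>
> 1. Set $\beta=1/(11g)$ and $\tau=\varepsilon/(2TK)$.
> 2. For $t=1,\dots,T$:
>    - For $k=1,\dots,K$, let $E_k$ consist of the examples lying in $\mathrm{Bad}_\theta(\pi_i)$ for exactly $k$ indices $i<t$, and set $G_k\leftarrow\mathrm{Detect}(E_k,\beta/4,\tau/4)$.
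>    - Set $\pi_t\leftarrow P(F\cup G_1\cup\dots\cup G_K)$.
>    - Delete $G_1,\dots,G_K$.
> 3. Return the concatenation of $\pi_1,\dots,\pi_T$.

We run every procedure on a fixed schedule. When Algorithm 1 omits a recursive call, it skips the examples allotted to that call, and the blank registers of $G$ record that it is doing so. All loop indices are then determined by $n$ and the number of examples read, so they require no memory.

### 3.2 Convergence Analysis

**Assumption 1.**

- **(A1)** The family $\{V(h)\}$ has VC dimension at most $d$. The distribution $D$ is concentrated on a set $Z_0$ whose finite subsets are realizable.
- **(A2)** If $B\subseteq S$ and no element of $S$ violates $A(B)$, then $A(S)=A(B)$.
- **(A3)** Every realizable $S$ has a subset $B$ with $|B|\le d$ and $A(B)=A(S)$.

**Remark.** Condition (A2) holds whenever $A(S)$ is the unique minimizer of a fixed objective under the constraints $S$. Condition (A3) bounds the number of constraints that survive deletion. Neither involves a margin. Lemmas 1, 4 and 5 use only (A1). All finite sets of examples below are subsets of $Z_0$.

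We first quantify the effect of a detected set.

**Lemma 1.** Let $G=\mathrm{Detect}(E,\beta,\tau)$ and $\Delta=\sup\{D(E\cap V(h)):G\cap V(h)=\emptyset\}$. Then $\mathbb E\Delta\le\beta D(E)+\tau$.

*Proof.* Since $\Delta\le D(E)$, we may assume $D(E)>\tau$. Write $m=m(\beta)$. The number of examples read that lie in $E$ has mean at least $2m$. By the Chernoff bound, it is below $m$ with probability at most $e^{-m/4}\le\beta^2\le\beta/4$.

In an infinite continuation of the stream, the first $m$ examples in $E$ are independent with law $D(\cdot\mid E)$. Hence (N) gives $\Delta\le\beta D(E)/2$ outside an event of total probability at most $\beta/2$. Therefore $\mathbb E\Delta\le\beta D(E)$. ∎

The next lemma is the reason that the memory does not depend on the accuracy. The outermost call has depth zero.

**Lemma 2.** Under Assumption 1, throughout every call of Algorithm 1,

$$
|B|\le d,\qquad B\subseteq F\cup R,\qquad F\cap V(A(B))=\emptyset. \tag{3}
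$$

Moreover, no call has depth greater than $d$. In particular, the algorithm terminates.

*Proof.* We prove (3) by induction along the execution. It holds for $B=\mathrm{basis}(F)$. A set $B'$ returned by a recursive call has at most $d$ elements and satisfies

$$
B'\subseteq(F\cup B\cup G)\cup(R\setminus V(h))\subseteq F\cup R.
$$

No element of $F\cup B\cup G$ violates $A(B')$. Thus (3) is preserved.

Now consider nested calls with arguments $(F_0,R_0),\dots,(F_r,R_r)$. For $1\le i\le r$, let $B_i$, $h_i=A(B_i)$ and $G_i\neq\emptyset$ be the variables of call $i-1$ when it opened call $i$. Then

$$
F_i=F_{i-1}\cup B_i\cup G_i,\qquad R_i=R_{i-1}\setminus V(h_i).
$$

By (3), the sets $F_i\cup R_i$ decrease with $i$.

*Each element of $F_r$ violates at most one of $h_1,\dots,h_r$.* Suppose $z\in F_r$ violates $h_i$. We have $z\in F_{i-1}\cup R_{i-1}$, and (3) excludes $z\in F_{i-1}$. Hence $z\in R_{i-1}$, so $z$ violates none of $h_1,\dots,h_{i-1}$. Taking the largest violated index proves the claim.

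*The set $B^*=\mathrm{basis}(F_r)$ contains a violator of every $h_i$.* Suppose it contains no violator of $h_i$. Then (A2) gives $A(B^*\cup B_i)=h_i$. On the other hand, $B^*\cup B_i\subseteq F_r$ contains no violator of $A(B^*)=A(F_r)$, so (A2) also gives $A(B^*\cup B_i)=A(F_r)$. Thus $h_i=A(F_r)$, which contradicts $\emptyset\ne G_i\subseteq F_r\cap V(h_i)$.

Together, the two claims give $r\le|B^*|\le d$. ∎

We can now bound the error and the cost of the nested exchange.

**Lemma 3.** Under Assumption 1, for every $\eta>0$, Algorithm 1 yields a $(0,\eta)$-routine that reads $O(8^dd/\eta)$ examples and uses $O(d^2)$ registers besides $F$. Its output is one hypothesis, stored by at most $d$ examples.

*Proof.* We show by downward induction on the depth that, conditionally on the past, every call returns a set $B$ with

$$
\mathbb E\,D(R\cap V(A(B)))\le2^{-k}. \tag{4}
$$

Let $e_\ell$ denote this expectation after iteration $\ell$, so that $e_0\le1$. Let $h$ and $h'$ be the hypotheses before and after that iteration.

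No element of $G$ violates $h'$. By Lemma 1, the part of $V(h')$ in $R\cap V(h)$ has expected mass at most $e_{\ell-1}/4+2^{-\ell-2}$.

The part of $V(h')$ in $R\setminus V(h)$ is empty if $G=\emptyset$, which is always the case at depth $d$ by Lemma 2. Otherwise its expected mass is at most $2^{-\ell-2}$ by the induction hypothesis. Hence

$$
e_\ell\le e_{\ell-1}/4+2^{-\ell-1}.
$$

This gives $e_\ell\le2^{-\ell}$ and proves (4).

Put $m=m(1/4)=O(d)$. The number of examples allotted to a call at depth $r$ is

$$
N_r(k)=\sum_{\ell=1}^k\bigl(8m2^\ell+N_{r+1}(\ell+2)\bigr),\qquad N_{d+1}=0.
$$

It follows that $N_r(k)\le a_rm2^k$, where $a_{d+1}=0$ and $a_r=16+8a_{r+1}$. Thus $a_0\le19\cdot8^d$.

Run the algorithm with $R=Z$ and $k=\max\{0,\lceil\log_2(1/\eta)\rceil\}$. It reads nothing if $\eta\ge1$, and at most $38\cdot8^dm/\eta$ examples otherwise. Each of the at most $d+1$ open calls holds only its own $B$ and $G$, so $(d+1)(d+m)$ registers suffice. ∎

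The following lemma replaces an overhead $C$ in the sample size by a power of $\log C$. From now on, $C_*$ is a sufficiently large universal constant.

**Lemma 4.** Let $C\ge C_*$, $\theta\ge1/4$ and $\eta=TC\varepsilon$. If the $(\theta,\eta)$-routine $P$ reads at most $Cd/\eta$ examples, then Algorithm 2 is a $(\theta+1/g,\varepsilon)$-routine that reads at most $(\log_2C)^5d/\varepsilon$ examples.

*Proof.* Every call to $P$ includes $F$, so no element of $F$ violates an entry of the output.

Fix a round $t$ and condition on the preceding rounds. No entry of $\pi_t$ is violated by $G_k$. If $\Delta_k$ is the variable of Lemma 1 for $G_k$, then Markov's inequality gives

$$
D(E_k\cap\mathrm{Bad}_\theta(\pi_t))\le\theta^{-1}\int_{E_k}\pi_t(z)\,dD(z)\le4\Delta_k.
$$

Consequently,

$$
\mathbb E\,D(E_k\cap\mathrm{Bad}_\theta(\pi_t))\le\beta D(E_k)+\tau\qquad(1\le k\le K). \tag{5}
$$

Let $b_t(z)$ count the indices $i\le t$ with $z\in\mathrm{Bad}_\theta(\pi_i)$. Define $\varphi_t(0)=0$ and

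$$
\varphi_t(k)=\Pr\{k+\mathrm{Bin}(T-t,\beta)>K\}\quad(k\ge1),\qquad
\Phi_t=\int\varphi_t(b_t(z))\,dD(z).
$$

Then $\Phi_0=0$ and $\Phi_T=D\{b_T>K\}$. For $k\ge1$, we have

$$
\varphi_{t-1}(k)=\varphi_t(k)+\beta\bigl(\varphi_t(k+1)-\varphi_t(k)\bigr),
$$

and the difference in parentheses lies in $[0,1]$.

We split $\Phi_t$ according to the value of $b_{t-1}$. By (5), the set $E_k$ with $1\le k\le K$ contributes at most $D(E_k)\varphi_{t-1}(k)+\tau$ in conditional expectation. Points with $b_{t-1}>K$ contribute equally to $\Phi_{t-1}$ and $\Phi_t$. Points with $b_{t-1}=0$ contribute at most

$$
\eta\varphi_t(1)\le\eta\binom TK\beta^K\le\eta(e/11)^K\le\eta/C^2.
$$

Summing over the rounds gives

$$
\mathbb E\Phi_T\le T(\eta/C^2+K\tau)=T^2\varepsilon/C+\varepsilon/2\le\varepsilon
$$

for $C\ge C_*$. If $b_T(z)\le K$, then $z$ violates at most a fraction $\theta+K/T=\theta+1/g$ of the concatenated list. This proves the error bound.

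The calls to $P$ read at most $TCd/\eta=d/\varepsilon$ examples. The calls to Detect read at most

$$
TK\cdot\frac{12\,m(\beta/4)}{\tau}=O(K^4g^4)\,\frac d\varepsilon .
$$

Since $g=O(\log K)$, the total is at most $(\log_2C)^5d/\varepsilon$ for $C\ge C_*$. ∎

Iterating the lemma reduces the overhead to a constant.

**Lemma 5.** Let $C\ge C_*$ and $\varepsilon>0$, and define $K,g$ by (2). Suppose that for every $\eta\ge C\varepsilon$ there is a $(1/4,\eta)$-routine reading at most $Cd/\eta$ examples. Then there is a procedure that reads at most $C_*d/\varepsilon$ examples and returns a list with $\mathbb E\,\mathrm{err}_{3/8}\le\varepsilon$.

This procedure makes at most $Kg^5$ calls to one of the given routines, each with $|F|=O(dKg^2)$. Apart from the workspace of the current call, it stores only that set $F$ and the lists returned so far.

*Proof.* Put $C_0=C$ and $C_{i+1}=(\log_2C_i)^5$, and let $r\ge1$ be the first index with $C_r<C_*$. For $i<r$, define $K_i,g_i,T_i$ from $C_i$ by (2). Whenever $i+1<r$, we have $K_{i+1}\le5g_i$. Hence, for $C_*$ large enough, every $g_i$ is at least $16$, and

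$$
g_{i+1}\le g_i/2,\qquad T_{i+1}\le g_i^2\le\sqrt{T_i}\qquad(i+1<r). \tag{6}
$$

Set $\varepsilon_r=\varepsilon$ and $\varepsilon_i=T_iC_i\varepsilon_{i+1}$, so that $\varepsilon_0\ge C\varepsilon$. Start from the given routine with target $\varepsilon_0$ and apply Lemma 4 with $C_0,\dots,C_{r-1}$ in turn. The resulting routine has target $\varepsilon$ and reads at most $C_rd/\varepsilon$ examples. By (6), its threshold is $1/4+\sum_i1/g_i\le3/8$. We run it with $F=\emptyset$.

Again by (6), the number of calls to the original routine is $\prod_iT_i\le T_0g_0^4=Kg^5$. The argument of such a call is the union of the detected sets of the open loops. Its size is at most

$$
\sum_{i<r}K_i\,m\!\left(\frac1{44g_i}\right)=O\Bigl(dg_0\sum_{i<r}T_i\Bigr)=O(dKg^2).\qquad∎
$$

We now combine the two algorithms.

**Theorem 6.** Under Assumption 1, for every $n$ there is a deterministic $s$-space learner with $s=O(d^2\log^5d)$ whose expected classification error after $n$ examples is at most $C_*d/n$.

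*Proof.* A $(0,\eta)$-routine is also a $(1/4,\eta)$-routine. By Lemma 3, we may apply Lemma 5 with $\varepsilon=C_*d/n$ and $C=\max\{C_*,c\,8^d\}$, where $c$ is universal. Then $K=O(d)$ and $g=O(\log d)$.

The returned hypotheses occupy at most $dKg^5$ registers. The set $F$ occupies $O(dKg^2)$, and the current run of Algorithm 1 occupies $O(d^2)$. The learner outputs the majority vote of the final list. ∎

### 3.3 High-Confidence Implementation

To obtain an $(\varepsilon,\delta)$ guarantee, we allow the learner to count its mistakes during validation and to decide when to stop.

**Theorem 7.** Let $\varepsilon,\delta\in(0,1)$ and $n=\lceil8C_*d/\varepsilon\rceil$. Suppose an $s$-space learner has expected error at most $C_*d/n$ after $n$ examples. Then, with the same registers and one additional counter, one can output a classifier whose error is at most $\varepsilon$ with probability at least $1-\delta$. The expected number of examples read is $O((d+\log(1/\delta))/\varepsilon)$.

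*Proof.* Run the learner, and count the mistakes of its output on $N=\lceil12\ln(4/\delta)/\varepsilon\rceil$ fresh examples. Accept if there are at most $\varepsilon N/2$, and otherwise start again.

By Markov's inequality, a run has error at most $\varepsilon/4$ with probability at least $1/2$. By the Chernoff bounds, such an output is rejected with probability at most $e^{-\varepsilon N/12}\le1/4$. An output with error above $\varepsilon$ is accepted with probability at most $e^{-\varepsilon N/8}\le\delta/4$. Hence the expected number of runs is at most $8/3$, and the failure probability is at most $(8/3)(\delta/4)<\delta$. ∎

## 4 Applications

### 4.1 Halfspaces

**Corollary 8.** Let the labels be given by an affine halfspace in $\mathbb R^{d-1}$, with an arbitrary distribution of the points. There is a deterministic one-pass learner that stores $O(d^2\log^5d)$ examples and has expected error $O(d/n)$. On rational inputs, it runs in time polynomial in $n$, $d$ and the bit length of the examples.

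*Proof.* We verify Assumption 1 for (1). Write $v_z=y\tilde x\in\mathbb R^d$ for $z=(x,y)$. The sets $\{v:\langle w,v\rangle<1\}$ form a family of VC dimension $d$. A finite sample labeled by an affine halfspace is strictly separable after a small shift of the bias, and rescaling then makes it realizable. This proves (A1). Uniqueness of the minimizer gives (A2).

By the KKT conditions, $A(S)$ is a nonnegative combination of the vectors $v_z$ of the tight constraints. Carathéodory's theorem for cones gives such a combination with at most $d$ nonzero multipliers. Deleting all other constraints preserves the KKT conditions, and hence the solution. This proves (A3), so Theorem 6 applies.

Each recursive call of Algorithm 1 follows its own detection step, which reads at least one example. There are therefore at most $n+Kg^5$ calls in all. Each solves a convex quadratic program with $\operatorname{poly}(d)$ constraints, and each example is tested against $\operatorname{poly}(d)$ hypotheses. This proves the time bound. ∎

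The order $d/n$ cannot be improved by any learner, regardless of memory (Ehrenfeucht et al., 1989).

### 4.2 General VC Classes

Now let $\mathcal H$ be any binary class of VC dimension at most $d$, and let the labels come from a member of $\mathcal H$. Take $V(h)$ to be the set of examples misclassified by $h$, and let $A$ be any consistent solver. Then (A1) holds, but (A2) and (A3) may fail. We therefore need a replacement for Lemma 3, in which deletion acts on the list of hypotheses.

Let $d^*\ge1$ bound the VC dimension of the dual family $\{\{h:z\in V(h)\}:z\in Z\}$. One may always take $d^*<2^{d+1}$ (Assouad, 1983). The uniform convergence theorem (see Li et al., 2001), applied to the dual family, gives the following fact.

> **(S)** For every $q\ge1$ there is $M=O(d^*q^2)$ such that every list $\pi$ has a list $\pi'$ of $M$ of its entries, with repetitions allowed, satisfying $\sup_z|\pi'(z)-\pi(z)|\le1/q$.

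**Lemma 9.** Let $n\ge16$ and $L=\lceil\log_2\log_2n\rceil$. For every $\eta\ge1/n$, there is a randomized $(1/4,\eta)$-routine that reads at most $L^{O(L)}d/\eta$ examples. It returns $O(d^*L^2)$ hypotheses and holds $O(d^*L^4)$ hypotheses at any time, together with $O(L)$ further examples. Each hypothesis is stored by $|F|+O(dL^2\log L)$ examples.

*Proof.* If $\eta\ge1$, return $A(F)$. Otherwise put $q=8L$ and $\eta_L=\min\{\eta,1/(12q^2)\}$, and define $\eta_{L-1},\dots,\eta_0$ by

$$
\eta_{j+1}=6q^2\eta_j^2.
$$

The numbers $x_j=6q^2\eta_j$ satisfy $x_{j+1}=x_j^2$ and $1/n\le x_L\le1/2$. Hence $1/2\le x_0<1$, and $\eta_0=\Theta(q^{-2})$.

Put $\theta_j=2j/q$, and take $M$ from (S). We construct procedures $P_j$ that return $M$ hypotheses and are $(\theta_j,\eta_j)$-routines for every input distribution $Q$ on $Z_0$. The procedure $P_0$ reads a sample $S$ of size $m(\eta_0)$ and returns $M$ copies of $A(F\cup S)$. Its expected error is at most $\eta_0$ by (N).

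The procedure $P_{j+1}$ runs $P_j(F)$ a total of $q$ times, obtaining $\pi_1,\dots,\pi_q$. Write

$$
W_t=\mathrm{Bad}_{\theta_j}(\pi_t),\qquad U_t=W_1\cup\dots\cup W_{t-1}.
$$

To supply one example to run $t$, it reads a block of $b=\lceil1/\eta_j\rceil$ examples and tosses a fair coin. On heads, it passes on the first example of the block. On tails, it passes on the first example in $U_t$, or the first of the block if there is none. This takes two registers. After the $q$ runs, it concatenates the lists and reduces the result to $M$ entries by (S).

Condition on the runs before $t$, and put $u=Q(U_t)$. The supplied examples are independent with a common law $Q_t$. For every measurable $W$,

$$
Q_t(W)\ge\frac{Q(W)}2,\qquad Q_t(W)\ge\frac{Q(W\cap U_t)}{2(u+1/b)}.
$$

The second inequality holds because a block meets $U_t$ with probability $1-(1-u)^b\ge u/(u+1/b)$. Since $\mathbb E\,Q_t(W_t)\le\eta_j$, we obtain the conditional bounds

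$$
\mathbb E\,Q(W_t)\le2\eta_j,\qquad 
\mathbb E\,Q(W_t\cap U_t)\le2\eta_j(u+\eta_j).
$$

The first bound implies $\mathbb E\,Q(U_t)\le2q\eta_j$. By the second, the set of points lying in at least two of $W_1,\dots,W_q$ has expected mass at most

$$
2q\eta_j(2q\eta_j+\eta_j)\le\eta_{j+1}.
$$

Any other point violates at most a fraction $\theta_j+1/q$ of the concatenation, and at most a fraction $\theta_{j+1}$ of the reduced list. This completes the induction, and $\theta_L=1/4$.

If $P_j$ reads $n_j$ examples, then $n_{j+1}=qbn_j\le2qn_j/\eta_j$. Thus $n_{j+1}\eta_{j+1}\le12q^3n_j\eta_j$. Since $n_0\eta_0=O(d\log q)$ and $\eta_L\ge\eta/(12q^2)$, we get $n_L\le L^{O(L)}d/\eta$.

Each of the $L$ levels holds at most $qM$ hypotheses. Every hypothesis has the form $A(F\cup S)$ with $|S|\le m(\eta_0)=O(dL^2\log L)$. This gives the storage bounds. ∎

**Theorem 10.** For every class of VC dimension at most $d$ and every $n\ge16$, there is a randomized $s$-space learner with expected error at most $C_*d/n$, where

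$$
s=O\bigl(d\,\min\{d^*,\log^2n\}\,(\log\log n)^7\bigr).
$$

*Proof.* Put $\varepsilon=C_*d/n$. We apply Lemma 5 in two ways and keep the better bound.

First use the routines of Lemma 9, with $C=\max\{C_*,L^{O(L)}\}$. Then $K=O(L\log L)$ and $g=O(\log L)$, so $|F|=O(dL\log^3L)$. Every hypothesis therefore occupies $O(dL^2\log L)$ registers. The current call holds $O(d^*L^4)$ hypotheses, and the completed calls have returned $O(Kg^5d^*L^2)=O(d^*L^4)$. Hence $s=O(dd^*L^6\log L)$.

Alternatively, take $C=\max\{C_*,n\}$. Every $\eta\ge C\varepsilon$ is at least one, so the routine that reads nothing and returns $A(F)$ is admissible. Now $K=O(\log n)$ and $g=O(L)$. There are at most $Kg^5$ hypotheses, each stored by $O(dKg^2)$ examples, so $s=O(dL^7\log^2n)$. ∎

Theorem 7 applies to this learner as well.

## 5 Conclusion

Halfspaces can be learned in one pass at the optimal rate while storing a number of examples that depends only on the dimension. The main step is a nested exchange rule whose depth is bounded by the number of support constraints. For general VC classes, the optimal rate is attainable with storage polynomial in $\log\log n$.

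We have not shown that the storage bounds are tight, and we do not know whether every VC class admits an optimal learner with storage independent of $n$. Our optimal learners output majority votes. For a single halfspace, Lemma 3 gives error $O(8^dd/n)$ with $O(d^2)$ stored examples. Finally, the optimal dependence on $\delta$ in Theorem 7 concerns the expected sample size.
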